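\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lg}{\mathcal{L}_\gamma}
\newcommand{\Lc}{L^\gamma_{\mathrm{CIR}}}
\newcommand{\Le}{\mathbb{L}^2(\mathcal{X})}
\newcommand{\Cell}{C^\gamma_{\mathrm{ell}}}
\newcommand{\Cunc}{C^\gamma_{\mathrm{unc}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\bh}{\widehat{b}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
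\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Causality-Inspired Robustness for Nonlinear Models\\ via a Single Test Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is distributionally robust if its worst-case risk over an uncertainty set is as small as possible. The main theorem of Sola, B\"uhlmann and Shen (2025) states that their method CIRRL, a linear predictor on a learned representation, is robust in this sense among all square-integrable functions. We give a self-contained proof in a few lines: CIRRL is least squares in one test environment, that environment is its worst case, and there the sign of its residual can be flipped. The original argument takes the sum of noise and intervention to be elliptical, and restricts the mean of the intervention, in every test environment. We need ellipticity in one centered environment and no such condition in the others. The printed theorem asks only that noise and intervention be elliptical separately. We show that this wording is false, already for multivariate $t$ noise. It becomes true under the Gaussian mixture model that is used to identify the representation.
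\end{abstract}

\section{Introduction}
Prediction models are often applied to data whose distribution differs from the one they were trained on. Causal models describe such shifts as interventions, so that the training environments indicate which shifts to guard against. Anchor regression \citep{anchor} and DRIG \citep{drig} follow this idea and are optimal among linear predictors under interventions of bounded strength. \citet{sbs}, hereafter SBS, apply DRIG to a learned representation and call the method CIRRL. Their Theorem~3 asserts that, under an ellipticity hypothesis, no nonlinear predictor has a smaller worst-case risk.

Their argument, the only one for this theorem that we know of, computes the regression function in every test environment. It uses the theory of conditional elliptical distributions \citep{fang}, and then an oblique projection and an assumption on the mean to remove an intercept. Finally, it passes from optimality of linear predictors in each environment to their optimality in the worst case. That inference is not valid in general (Remark~\ref{rem:gap}).

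In this work, we remove all three steps by looking at one environment, whose intervention is centered and has the largest permitted covariance. The proof consists of a second-moment identity, the normal equations and a change of sign. It also shows that the optimal predictor is unique almost surely in that environment.

One qualification concerns the statement. SBS assume that the noise $\varepsilon$ and the intervention $v$ are elliptical and independent, and their proof takes this to mean that $\varepsilon+v$ is elliptical. We prove the theorem in full under that reading, and in fact under a weaker hypothesis. We do not prove it when $\varepsilon$ and $v$ are merely elliptical separately, because it is then false: Section~\ref{sec:counter} gives a counterexample for every nondegenerate elliptical noise other than the Gaussian, in every latent dimension $k\geq2$. All nondegenerate elliptical noise is covered again if the uncertainty set admits interventions that are only uncorrelated with $\varepsilon$.

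\section{Related work}
\subsection{Distributionally robust optimization}
Proving minimaxity by exhibiting a least favorable distribution is a classical strategy \citep{wald}, and it is the one we follow. \citet{farnia} obtain least squares as a minimax rule under moment constraints. \citet{nguyen} show that an affine estimator and a Gaussian or elliptical distribution form a saddle point for Wasserstein uncertainty sets. These works find the saddle point by convex duality. Here it can be written down, because the permitted second moments have a largest element. The linear half of our argument is due to \citet{drig}, who also note after their Theorem~3 that DRIG is the best linear predictor when the moment bound is attained. It reappears as Proposition~1 of SBS, and we reprove it below.

The symmetry that we use is also well known: orthogonal linear forms of a spherical vector have zero regression on each other \citep{eaton}. Independent elliptical vectors with proportional dispersion matrices have an elliptical sum \citep{hult}, but general ones do not. \citet{akyol} show that optimal estimators under independent additive noise are linear only under restrictive matching conditions. Our counterexample builds on the fact that constant conditional variance singles out the Gaussian among spherical distributions \citep{kelker}. Whatever we need of these facts is proved in Appendix~\ref{app:proofs}.

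\subsection{Latent representation learning}
The guarantee of SBS is a population statement about a representation that has been recovered up to an invertible affine map. They justify this premise by the results of \citet{kivva}, in a mixture model whose latent vector is Gaussian within each environment, or by those of \citet{ahuja} for polynomial decoders. We start from the same premise.

\section{Method}
\subsection{Model setup}\label{sec:setup}
The model is that of SBS. The covariate $X\in\R^d$ has a latent representation $Z=\phi^*(X)\in\R^k$, and the response $Y$ is real. Under a random intervention $v\in\R^{k+1}$, the structural causal model (SCM) reads
\begin{equation}\label{scm}
\begin{pmatrix}Z^v\\ Y^v\end{pmatrix}
=\Bb\begin{pmatrix}Z^v\\ Y^v\end{pmatrix}+\varepsilon+v,
\end{equation}
where $\I-\Bb$ is invertible and $\varepsilon$ has mean zero and covariance $\Sigma_\varepsilon$. Thus $Z^v=M(\varepsilon+v)$ and $Y^v=m^\top(\varepsilon+v)$, where $M$ consists of the first $k$ rows of $(\I-\Bb)^{-1}$ and $m^\top$ is its last row. The covariate is informative about the response only through the representation:
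\begin{equation}\label{sep}
X^v\text{ and }Y^v\text{ are independent given }Z^v.
\end{equation}
This is the $d$-separation used in the proof of SBS, and it is automatic when $X$ is decoded from $Z$.

The finitely many training environments $e\in\E$ have square-integrable interventions $\delta^e$, independent of $\varepsilon$, with $\delta^0=0$. We write $R_v(f)=\Ex[(Y^v-f(X^v))^2]$ for the risk of a predictor $f$ under $v$.

\subsection{Two-step approach}
The first step of CIRRL yields $\widehat\phi=N\phi^*+c$ with $N$ invertible. Since $Z^0$ and $Y^0$ have mean zero, centering at environment $0$ gives $\widehat\phi_c=N\phi^*$ and leaves $Y$ unchanged. Put $f_b=b^\top\widehat\phi_c$ for $b\in\R^k$. Given $\gamma\geq0$ and positive weights $\omega^e$ with sum one, the second step chooses a minimizer $\bh$ of
\[
\Lc(b)=R_0(f_b)+\gamma\sum_{e\in\E}\omega^e\big(R_{\delta^e}(f_b)-R_0(f_b)\big).
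\]
The resulting predictor is $\fh=f_{\bh}$.

\subsection{Theoretical guarantees}\label{sec:theory}
We now state the results; the proofs are collected in Appendix~\ref{app:proofs}. As $\delta^0=0$, the uncertainty set of SBS is
\[
C^\gamma=\big\{v\text{ independent of }\varepsilon:\ \Ex[vv^\top]\preceq U\big\},
\qquad U=\gamma\sum_{e\in\E}\omega^e\,\Ex[\delta^e{\delta^e}^\top].
\]
Their theorem further assumes that $v$ is elliptical (Definition~\ref{def:ell}) and satisfies their Assumption~1,
\begin{equation}\label{mean}
\Ex[v]=\cov[\varepsilon+v]\,M^\top\alpha\quad\text{for some }\alpha\in\R^k.
\end{equation}
Let $\Cell$ consist of the members of $C^\gamma$ with these two properties. Let $\Cunc$ be the larger set in which independence is weakened to $\Ex[\varepsilon v^\top]=0$, so that $\Cell\subseteq C^\gamma\subseteq\Cunc$. To treat these sets together, we fix any nonempty $\V\subseteq\Cunc$ and define the worst-case risk
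\[
\Lg(f)=\sup_{v\in\V}R_v(f).
\]
We take $\Le$ to be the space of functions that are square-integrable under every test distribution.

The first observation is that the training objective is itself a test risk.

\begin{proposition}\label{prop:linear}
For all $b\in\R^k$ and $v\in\Cunc$, we have $R_v(f_b)\leq\Lc(b)$, with equality if $\Ex[vv^\top]=U$.
\end{proposition}

\begin{assumption}\label{ass}
The set $\V$ contains an intervention $v^*$ with mean zero and covariance $U$ such that $\varepsilon+v^*$ is elliptical.
\end{assumption}

This assumption is contained in what SBS use. Indeed, an independent $v^*\sim\mathcal N(0,U)$ belongs to $\Cell$, with $\alpha=0$, and their proof applies a lemma on elliptical vectors to $\varepsilon+v$ for every such intervention $v$. The main result is as follows.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:setup} and under Assumption~\ref{ass}, every measurable $f$ satisfies
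\[
\Lg(f)\ \geq\ \Lg(\fh)+\Ex\big[\big(f(X^{v^*})-\fh(X^{v^*})\big)^2\big].
\]
In particular,
\begin{equation}\label{minimax}
\Lg(\fh)=\min_{f\in\Le}\Lg(f).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $\varepsilon$ be elliptical. Assumption~\ref{ass}, and hence \eqref{minimax}, holds in each of the following cases.
\begin{itemize}
\item[(a)] $\V\supseteq\Cell$, and $\varepsilon+v$ is elliptical for every $v\in\Cell$.
\item[(b)] $\V\supseteq\Cell$, and $Z^0$ is Gaussian and not almost surely zero.
\item[(c)] $\V=\Cunc$, and $\Sigma_\varepsilon$ is nonsingular.
\end{itemize}
\end{corollary}

Case (a) is Theorem~3 of SBS as its proof reads it, whether the supremum runs over $\Cell$ or over all of $C^\gamma$. Case (b) is the theorem as printed, within the Gaussian mixture model of their Appendix~B. Case (c) includes multivariate $t$ noise of finite variance with arbitrary training interventions.

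\begin{remark}\label{rem:gap}
Linear regression functions in all environments do not by themselves make a linear predictor minimax. Let $(Z,Y)$ be uniform on $\{\pm(1,1)\}$ in one environment and on $\{\pm(2,0)\}$ in another. Each is fitted exactly by a linear function, but only a nonlinear function fits both.
\end{remark}

One could also read the theorem of SBS as concerning a smaller uncertainty set, which need not contain $v^*$, but for which their Proposition~1 remains valid. The same change of sign covers this reading, with the help of a limit. The covariance condition below is implicit in SBS, who invert $\cov[Z^v]$ for all $v$, including $v=0$. Theorem~\ref{thm:main} does not depend on this supplement.

\begin{proposition}\label{prop:small}
Suppose that every $v\in\V$ satisfies \eqref{mean} and makes $\varepsilon+v$ elliptical, that $\cov[Z^0]$ is nonsingular, and that $\Lg(\fh)=\Lc(\bh)$. Then \eqref{minimax} holds.
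\end{proposition}

\section{A synthetic counterexample}\label{sec:counter}
It remains to explain why separate ellipticity of $\varepsilon$ and $v$ is not enough. Take $k=2$, $X=Z$ and $\Bb=0$. Let $\varepsilon$ be multivariate $t$ with three degrees of freedom, scaled to have identity covariance, and let $U=uu^\top$ with $u=(1,0,1)^\top$. The test environments of $C^\gamma$ are then
\[
Z_1=\varepsilon_1+\xi,\qquad Z_2=\varepsilon_2,\qquad Y=\varepsilon_3+\xi,
\]
where $\xi$ is independent of $\varepsilon$ and $\Ex[\xi^2]\leq1$. CIRRL returns $\fh(z)=z_1/2$, whose risk for $\xi\sim\mathcal N(0,1)$ is $3/2$. In contrast,
\[
f(z)=\Big(\frac12+\frac{\cos z_2}{4\mathrm e}\Big)z_1
\qquad\text{satisfies}\qquad
\sup_{v\in C^\gamma}R_v(f)\leq\frac32-\frac1{8\mathrm e^2}.
\]
The reason is that $Z_2$ carries information about the size of the noise in $Z_1$, and no permitted intervention can mask it. The phenomenon is general, and the numbers above are derived along with the next result.

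\begin{proposition}\label{prop:counter}
Let $k\geq2$, $\gamma>0$, $X=Z$ and $\I-\Bb$ be invertible. Let $\varepsilon$ be elliptical and not Gaussian, with $\Sigma_\varepsilon$ nonsingular. Then there are a Gaussian training intervention $\delta^1$, under which $X$ has unbounded support, and a function $f\in\Le$ such that, for $\E=\{0,1\}$ with equal weights,
\[
\sup_{v\in C^\gamma}R_v(f)\ <\ \sup_{v\in\Cell}R_v(\fh).
\]
Thus \eqref{minimax} fails for every $\V$ between $\Cell$ and $C^\gamma$.
\end{proposition}

\section{Conclusion}
The optimality of CIRRL among nonlinear predictors can be read off from one test environment, in which it is the least squares fit and has a symmetric residual. The results also delimit the guarantee. For $k\geq2$, independent interventions and nondegenerate elliptical noise, it holds for all choices of training environments if and only if the noise is Gaussian. For other noise, it would be interesting to determine the minimax predictor and how much it gains over CIRRL.

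\appendix

\section{Symbols}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$M$, $m^\top$ & First $k$ rows and last row of $(\I-\Bb)^{-1}$\\
$f_b$, $\fh$ & The predictor $b^\top N\phi^*$, and the CIRRL predictor\\
$U$ & Bound on the second moment of test interventions\\
$\Cell\subseteq C^\gamma\subseteq\Cunc$ & Uncertainty sets of Section~\ref{sec:theory}\\
$R_v$, $\Lg$, $\Lc$ & Risk under $v$, worst-case risk over $\V$, training objective\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}
\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By \eqref{scm}, $Y^v-f_b(X^v)=w_b^\top(\varepsilon+v)$ with $w_b=m-M^\top N^\top b$. Since $\Ex[\varepsilon v^\top]=0$,
\begin{equation}\label{quad}
R_v(f_b)=w_b^\top\big(\Sigma_\varepsilon+\Ex[vv^\top]\big)w_b .
\end{equation}
The same identity for the $\delta^e$ gives $\Lc(b)=w_b^\top(\Sigma_\varepsilon+U)w_b$, and both claims follow.
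\end{proof}

\begin{definition}\label{def:ell}
A square-integrable random vector $W$ is elliptical if there is a function $\psi$ such that $\Ex[\exp(\mathrm i\,a^\top(W-\Ex W))]=\psi(\var[a^\top W])$ for all vectors $a$.
\end{definition}

This is the usual definition with the dispersion matrix normalized to be the covariance. Indeed, if $W=\mu+AS$ with $S$ spherical, as in SBS, then $\cov[S]$ is a multiple of the identity, so $\var[a^\top W]$ is proportional to $\|A^\top a\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work in the environment $v^*$, omit its superscript, and let $r=Y-\fh(X)$. By Proposition~\ref{prop:linear}, $\Lg(\fh)=\Ex[r^2]$, and $\bh$ minimizes $\Ex[(Y-b^\top NZ)^2]$. As $N$ is invertible, the normal equations give $\Ex[Zr]=0$.

Hence, for all $s\in\R^k$ and $t\in\R$, the variables $s^\top Z+tr$ and $s^\top Z-tr$ have the same variance. Both are linear forms in the centered elliptical vector $\varepsilon+v^*$, so $(Z,r)$ and $(Z,-r)$ have the same characteristic function. Thus $\Ex[r\mid Z]=0$, and $\Ex[r\mid X]=0$ by \eqref{sep}. Expanding the square conditionally on $X$, we obtain, with values in $[0,\infty]$,
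\[
\Lg(f)\geq\Ex\big[(r+\fh(X)-f(X))^2\big]=\Lg(\fh)+\Ex\big[(\fh(X)-f(X))^2\big].
\]
Since $\fh\in\Le$, this proves \eqref{minimax}.
\end{proof}

\subsection{The scope of the hypothesis}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $v^*\sim\mathcal N(0,U)$ independent of $\varepsilon$. In case (b), some coordinate of $Z^0=M\varepsilon$ is Gaussian with positive variance. Its multiples show that the function $\psi$ of $\varepsilon$ is $\psi(x)=\exp(-x/2)$ for all $x\geq0$. So $\varepsilon$ is Gaussian, and the same $v^*$ works.

For (c), we use the standard fact that a contraction is an average of orthogonal matrices. The matrix $K=(\Sigma_\varepsilon+U)^{-1/2}\Sigma_\varepsilon^{1/2}$ satisfies $KK^\top\preceq\I$, so $K=P\diag(d_j)Q$ with $P,Q$ orthogonal and $d_j\in[0,1]$. Choose random signs $\sigma_j$, jointly independent of $\varepsilon$, with $\Ex[\sigma_j]=d_j$, and put
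\[
W=(\Sigma_\varepsilon+U)^{1/2}\,P\diag(\sigma_j)Q\,\Sigma_\varepsilon^{-1/2}\varepsilon .
\]
Orthogonal maps preserve the law of $\Sigma_\varepsilon^{-1/2}\varepsilon$, so $W$ is centered and elliptical with covariance $\Sigma_\varepsilon+U$. Moreover, $\Ex[W\mid\varepsilon]=\varepsilon$. Hence $v^*=W-\varepsilon$ is centered, is uncorrelated with $\varepsilon$, and has covariance $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Fix $v\in\V$ and choose $b$ such that $r=Y^v-f_b(X^v)$ is uncorrelated with $Z^v$. By \eqref{mean}, $\Ex[r]=w_b^\top\Ex[v]=\cov[r,\alpha^\top Z^v]=0$. The change of sign in the proof of Theorem~\ref{thm:main}, applied to $(Z^v-\Ex Z^v,r)$, gives $\Ex[r\mid X^v]=0$. Therefore $R_v(f)\geq\min_b R_v(f_b)$ for every $f$.

Now take $v_n\in\V$ with $R_{v_n}(\fh)\to\Lc(\bh)$, and put $D_n=U-\Ex[v_nv_n^\top]$. By \eqref{quad},
\[
q_n(b):=R_{v_n}(f_b)=\Lc(b)-w_b^\top D_nw_b .
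\]
Since $0\preceq D_n\preceq U$, we have $\|D_nw_{\bh}\|^2\leq\|U\|\,w_{\bh}^\top D_nw_{\bh}\to0$, so $\nabla q_n(\bh)=2NMD_nw_{\bh}\to0$. The Hessians of the quadratics $q_n$ are bounded below by the positive definite matrix $2N\cov[Z^0]N^\top$. Thus $q_n(\bh)-\min q_n\to0$, and $\Lg(f)\geq\min q_n\to\Lc(\bh)=\Lg(\fh)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\Lambda$ be the lower triangular Cholesky factor of the covariance of $(Z^0,Y^0)$. Multiplying $(Z,Y)$ by $\Lambda^{-1}$ replaces $Z$ by an invertible linear image and $Y$ by $(Y-a^\top Z)/\sigma$, for some $a\in\R^k$ and $\sigma>0$. This induces a bijection of predictors that preserves linearity and square-integrability and divides all risks by $\sigma^2$. We may therefore use these coordinates. In them, $(Z^v,Y^v)=S+Tv$, where $T=\Lambda^{-1}(\I-\Bb)^{-1}$ and $S=T\varepsilon$ is spherical, not Gaussian, and has identity covariance.

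Let $u=(1,0,\dots,0,1)^\top$ and choose $\delta^1$ with $T\delta^1\sim\mathcal N(0,(2/\gamma)uu^\top)$. Then $Z_1$ has unbounded support under $\delta^1$, and $TUT^\top=uu^\top$. So $v\in C^\gamma$ exactly when $Tv=\xi u$ for a scalar $\xi$ that is independent of $S$ and has $\Ex[\xi^2]\leq1$. In that case,
\[
Z^v=(S_1+\xi,S_2,\dots,S_k),\qquad Y^v=S_{k+1}+\xi .
\]
The choice $\xi\sim\mathcal N(0,1)$ gives a member of $\Cell$. By Proposition~\ref{prop:linear}, $\fh$ is the least squares fit in that environment, namely $\fh(z)=z_1/2$, with risk $3/2$.

For $\lambda>0$ and $\tau\in\R$, let $f(z)=(\frac12+\tau\cos(\lambda z_2))z_1$, which lies in $\Le$. With $G=\tau\cos(\lambda S_2)$,
\[
Y^v-f(Z^v)=S_{k+1}+(\tfrac12-G)\,\xi-(\tfrac12+G)\,S_1 .
\]
The three terms are orthogonal, because the law of $(S,\xi)$ is unchanged when the sign of $S_1$ or of $S_{k+1}$ is flipped. Writing $\kappa(\lambda)=\Ex[(S_1^2-1)\cos(\lambda S_2)]$, we get for every $v\in C^\gamma$
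\[
R_v(f)\leq1+\Ex\big[(\tfrac12-G)^2\big]+\Ex\big[(\tfrac12+G)^2S_1^2\big]\leq\tfrac32+\tau\kappa(\lambda)+2\tau^2 .
\]
For $\tau=-\kappa(\lambda)/4$, the bound equals $\frac32-\kappa(\lambda)^2/8$.

It remains to find $\lambda$ with $\kappa(\lambda)\neq0$. Let $\chi$ be the characteristic function of $S_1$, which is real and twice continuously differentiable. Differentiating $\Ex[\cos(sS_1+\lambda S_2)]=\chi(\sqrt{s^2+\lambda^2})$ twice at $s=0$ yields
\[
\kappa(\lambda)=-\chi'(\lambda)/\lambda-\chi(\lambda).
\]
If this vanished for all $\lambda>0$, then $\chi(\lambda)=\exp(-\lambda^2/2)$ and $S$ would be Gaussian, a contradiction.

For the $t$ distribution of Section~\ref{sec:counter}, $\chi(\lambda)=(1+\lambda)\exp(-\lambda)$ for $\lambda>0$. Then $\kappa(\lambda)=-\lambda\exp(-\lambda)$, and $\lambda=1$ gives the predictor and the bound stated there.
\end{proof}

\end{document}
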